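\documentclass[a4paper,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{The $\alpha$-Mutual Information Bound\\ via One Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Esposito,
Gastpar and Issa, which controls the probability of an event under a joint
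distribution through the probabilities of its fibers. The known proof applies
H\"older's inequality twice in succession. We observe that the integrand
defining the probability, divided by the claimed bound, is a geometric mean of
four densities. One use of the arithmetic--geometric mean inequality, followed
by one integration, then proves the theorem on general alphabets and for all
exponents. Infinite exponents are included, so the bounds involving R\'enyi
divergence, Sibson's $\alpha$-mutual information and maximal leakage follow by
substitution.
\end{abstract}

\section{Introduction}
Let $X,Y$ be random variables with joint law $\Pm_{XY}$, and let $E$ be an
event that depends on both. We are concerned with an estimate of the form
\begin{equation}
\Pm_{XY}(E)\le A\cdot B, \label{shape}
\end{equation}
where $A$ measures the size of $E$ when $X$ and $Y$ are independent, and $B$
measures their dependence. In learning theory, $X$ is a training set, $Y$ is the
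output of an algorithm, and $E$ is the event that the algorithm overfits.
Esposito, Gastpar and Issa \cite[Theorem 1]{EGI20} proved a family of such
estimates indexed by two exponents $\alpha,\alpha'$. They apply H\"older's
inequality in $x$ for each fixed $y$, and then again in $y$.

Later treatments keep these two stages, with Orlicz norms in
\cite[Theorems 1 and 4]{EGI21} and with functions in place of events in
\cite[Theorem 2]{EVG23}. The theorem is also an instance of the mixed-norm
H\"older inequality of Benedek and Panzone \cite{BP61}. Recently, Liu, Fan and
G\"und\"uz \cite{LFG26} derived the cases $\alpha'=\alpha$ and $\alpha'=1$, in
sharper form, from the data-processing inequality. For general $\alpha'$, data
processing on each fiber can replace the first use of H\"older's inequality, but
the second then remains.

The proof given here has a single stage and cites no integral inequality. It
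uses Tonelli's theorem and the arithmetic--geometric mean (AM--GM) inequality
for four numbers. Normalizing and then applying AM--GM is the classical way to
prove H\"older's inequality \cite[Chs.~II and VI]{HLP}, and geometric means of
several densities are familiar from Matusita's affinity \cite{Mat67}. A
pointwise Young inequality also gives the bound without nested norms in
\cite[Theorem 2]{EGI21}. Our observation is that all four norms in the nested
bound can be normalized at once. The whole theorem then takes about as much work
as one proof of the inequality that was previously invoked twice.

This is the sense in which the proof is simpler, and the gain is modest. If
H\"older's inequality is granted for free, the argument of \cite{EGI20} is no
longer than ours. That citation, however, carries the content of the theorem,
which gives H\"older's inequality back by substitution (Remark~\ref{converse}).

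\section{Background And Definitions}
The space $\X\times\Y$ carries the product $\sigma$-algebra $\F$, and
$\Pm_X\Pm_Y$ is the product of the marginals of $\Pm_{XY}$. When
$\Pm_{XY}\ll\Pm_X\Pm_Y$, we fix a finite, non-negative version $\rho$ of
$d\Pm_{XY}/d\Pm_X\Pm_Y$. For $h\ge0$, we write
$\|h\|_{r,\Pm}=(\E_{\Pm}[h^r])^{1/r}$ if $1\le r<\infty$, and
$\|h\|_{\infty,\Pm}=\esssup_{\Pm}h$. We use the conventions $1/\infty=0$,
$0\cdot\infty=0$ and $0^0=1$.

\subsection{Sibson's $\alpha$-Mutual Information}
The following notions are needed only in the corollaries.
\begin{dfn}
Let $1<\alpha<\infty$. The R\'enyi divergence is
\begin{equation}
D_\alpha(\Pm\|\Q)=\frac1{\alpha-1}\log\E_\Q\big[(d\Pm/d\Q)^\alpha\big]
\end{equation}
if $\Pm\ll\Q$, and $+\infty$ otherwise. Sibson's mutual information is
$I_\alpha(X;Y)=\min_{\Q_Y}D_\alpha(\Pm_{XY}\|\Pm_X\Q_Y)$.
\end{dfn}
If $\Pm_{XY}\ll\Pm_X\Pm_Y$ and $\frac1\alpha+\frac1\gamma=1$, the minimum has
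the closed form \cite{Verdu}, \cite[Theorem 3.1]{EGI24}
\begin{equation}
I_\alpha(X;Y)=\gamma\log\E_{\Pm_Y}\big[\|\rho(\cdot,Y)\|_{\alpha,\Pm_X}\big].
\label{closed}
\end{equation}
For $\alpha=\infty$ and $\gamma=1$, this formula defines $I_\infty(X;Y)$, known
as the maximal leakage $\mathcal{L}(X\to Y)$ \cite{IWK}.

\subsection{Arithmetic and Geometric Means}
For finitely many numbers $z_i\ge0$ and weights $\lambda_i\ge0$ of sum one,
\begin{equation}
\prod_i z_i^{\lambda_i}\le\sum_i\lambda_i z_i. \label{amgm}
\end{equation}
To see this, omit the terms of weight zero. If a remaining $z_i$ vanishes, there
is nothing to prove. Otherwise, call the right-hand side $M$. Then
$\sum_i\lambda_i\log(z_i/M)\le\sum_i\lambda_i(z_i/M-1)=0$.

\section{Main Results}
We state the theorem with norms, so that it also covers infinite exponents.

\begin{theorem}[{\cite[Theorem 1]{EGI20}}]\label{main}
Suppose that $\Pm_{XY}\ll\Pm_X\Pm_Y$ and that
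$\alpha,\gamma,\alpha',\gamma'\in[1,\infty]$ satisfy
$\frac1\alpha+\frac1\gamma=\frac1{\alpha'}+\frac1{\gamma'}=1$. For $E\in\F$ with
fibers $E_y=\{x:(x,y)\in E\}$, set\footnote{The functions $f,g$ are measurable
by Tonelli's theorem. If $\alpha=\infty$, use that $g(y)>c$ exactly when
$\Pm_X(\rho(\cdot,y)>c)>0$, and likewise for $f$ if $\gamma=\infty$.}
\begin{align*}
f(y)&=\|\ind_{E_y}\|_{\gamma,\Pm_X}, & A&=\|f\|_{\gamma',\Pm_Y},\\
g(y)&=\|\rho(\cdot,y)\|_{\alpha,\Pm_X}, & B&=\|g\|_{\alpha',\Pm_Y}.
\end{align*}
Then $\Pm_{XY}(E)\le AB$. For finite exponents, this reads
\begin{equation}
\begin{split}
\Pm_{XY}(E)\le{}&
\Big(\E_{\Pm_Y}\big[\Pm_X(E_Y)^{\gamma'/\gamma}\big]\Big)^{1/\gamma'}\\
&\cdot\Big(\E_{\Pm_Y}\big[(\E_{\Pm_X}[\rho^\alpha])^{\alpha'/\alpha}\big]\Big)^{1/\alpha'}.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
In $\Pm_{XY}(E)=\int\ind_E\,\rho\,d\Pm_X\,d\Pm_Y$, the points $y$ with
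$f(y)g(y)=0$ contribute nothing. We may therefore assume $0<A,B<\infty$ and
integrate only over those $y$ with $0<f(y),g(y)<\infty$. There, put
\begin{equation*}
u=\Big(\frac{\ind_E}{f}\Big)^{\gamma},\;\;
v=\Big(\frac{\rho}{g}\Big)^{\alpha},\;\;
s=\Big(\frac{f}{A}\Big)^{\gamma'},\;\;
t=\Big(\frac{g}{B}\Big)^{\alpha'}.
\end{equation*}
For each $y$, the functions $u,v$ have $\Pm_X$-integral one. The functions $s,t$
depend only on $y$ and have $\Pm_Y$-integral at most one. Hence each of
$us,ut,vs,vt$ has $\Pm_X\Pm_Y$-integral at most one. By \eqref{amgm},
\begin{align}
\frac{\ind_E\,\rho}{AB}
&=u^{1/\gamma}\,v^{1/\alpha}\,s^{1/\gamma'}\,t^{1/\alpha'} \label{identity}\\
&\le\frac{us}{\gamma\gamma'}+\frac{ut}{\gamma\alpha'}
+\frac{vs}{\alpha\gamma'}+\frac{vt}{\alpha\alpha'}, \label{key}
\end{align}
since the four weights add up to
$(\frac1\gamma+\frac1\alpha)(\frac1{\gamma'}+\frac1{\alpha'})=1$. Integration
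gives $\Pm_{XY}(E)/(AB)\le1$.

If an exponent is infinite, define the corresponding one of $u,v,s,t$ to be $1$.
The ratio in its definition is then at most $1$ almost everywhere, so
\eqref{identity} holds almost everywhere with $\le$, and the rest is unchanged.
\end{proof}

\begin{remark}
The functions $s,t$ describe two ways of drawing $Y$, and $u,v$ describe two
ways of drawing $X$ given $Y$. Expression \eqref{key} is a mixture of the four
combinations. It factors as
$(\frac u\gamma+\frac v\alpha)(\frac s{\gamma'}+\frac t{\alpha'})$, and the two
factors correspond to the two stages in \cite{EGI20}. The proof never uses that
$\ind_E$ is an indicator. It therefore applies to any measurable
$h:\X\times\Y\to[0,\infty)$ and gives the bound on $\E_{\Pm_{XY}}[h]$ in
\cite[Theorem 2]{EVG23}.
\end{remark}

\begin{remark}\label{converse}
Theorem~\ref{main} contains H\"older's inequality. Fix $1<\alpha<\infty$ and any
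$\alpha'$. Let $W\ge0$ have mean one, and extend its quantile function $w$ from
$[0,1)$ to $\mathbb{R}$ with period one. The density $\rho(x,y)=w(x-y)$ on
$[0,1)^2$ has uniform marginals. With $E=[0,1)^2$, the theorem says that
$\E[W]\le(\E[W^\alpha])^{1/\alpha}$. Scaling and truncation extend this to every
$W\ge0$. Now let $\varphi,\psi\ge0$ be functions on a measure space with
$\int\psi^\gamma d\mu=1$. Taking $W=\varphi\psi^{1-\gamma}$ under the
probability measure $\psi^\gamma d\mu$ gives
$\int\varphi\psi\,d\mu\le(\int\varphi^\alpha d\mu)^{1/\alpha}$, because
$(1-\gamma)\alpha+\gamma=0$.
\end{remark}

The three specializations in \cite{EGI20} now follow by choosing the exponents,
with no passage to a limit.

\begin{corollary}[{\cite[Corollary 1]{EGI20}}]
In the setting of Theorem~\ref{main}, if $1<\alpha<\infty$, then
\begin{equation}
\Pm_{XY}(E)\le
\Big(\Pm_X\Pm_Y(E)\,e^{D_\alpha(\Pm_{XY}\|\Pm_X\Pm_Y)}\Big)^{1/\gamma}.
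\end{equation}
\end{corollary}
\begin{proof}
Take $\alpha'=\alpha$. Then $A^\gamma=\Pm_X\Pm_Y(E)$ and
$B^\alpha=\E_{\Pm_X\Pm_Y}[\rho^\alpha]$.
\end{proof}

\begin{corollary}[{\cite[Corollaries 2 and 3]{EGI20}}]\label{sibson}
In the setting of Theorem~\ref{main}, if $1<\alpha\le\infty$, then
\begin{equation}
\Pm_{XY}(E)\le
\Big(e^{I_\alpha(X;Y)}\,\esssup_{\Pm_Y}\Pm_X(E_Y)\Big)^{1/\gamma}.
\end{equation}
In particular,
$\Pm_{XY}(E)\le e^{\mathcal{L}(X\to Y)}\esssup_{\Pm_Y}\Pm_X(E_Y)$.
\end{corollary}
\begin{proof}
Take $\alpha'=1$ and $\gamma'=\infty$. Then
$A^\gamma=\esssup_{\Pm_Y}\Pm_X(E_Y)$, and $B^\gamma=e^{I_\alpha(X;Y)}$ by
\eqref{closed}.
\end{proof}

\section{Applications}
For completeness, we recall from \cite{EGI20} how a generalization bound
follows. Let $S=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample, let $H$ be the hypothesis
that a learning algorithm returns on $S$, and let $\ell$ be a measurable loss.
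The risk of a hypothesis $h$ is $L(h)=\E[\ell(h,Z_1)]$, and its empirical risk
is $L_S(h)=\frac1n\sum_{i}\ell(h,Z_i)$.

\begin{corollary}[{\cite[Corollary 6]{EGI20}}]
Suppose that $\Pm_{SH}\ll\Pm_S\Pm_H$ and that, for some $\sigma>0$,
$\E[e^{\lambda(\ell(h,Z_1)-L(h))}]\le e^{\lambda^2\sigma^2/2}$ for all $h$ and
all real $\lambda$. For $\eta>0$, let $E$ be the event $|L(H)-L_S(H)|>\eta$. If
$1<\alpha\le\infty$ and $\frac1\alpha+\frac1\gamma=1$, then
\begin{equation}
\Pm_{SH}(E)\le
\Big(2\exp\Big(I_\alpha(S;H)-\frac{n\eta^2}{2\sigma^2}\Big)\Big)^{1/\gamma}.
\end{equation}
\end{corollary}
\begin{proof}
For each fixed $h$, the Chernoff bound for sub-Gaussian sums
\cite[Ch.~2]{BLM} gives $\Pm_S(E_h)\le2e^{-n\eta^2/(2\sigma^2)}$. Apply
Corollary~\ref{sibson} with $(X,Y)=(S,H)$.
\end{proof}

Table~\ref{comparison} lists the routes to the change-of-measure step behind
this bound.

\begin{table*}
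\centering
\caption{Comparison between proofs}
\label{comparison}
\begin{tabular}{lll}
\toprule
Proof & Inequality used & Exponents\\
\midrule
\cite[Theorem 1]{EGI20} & H\"older's inequality, in $x$ and then in $y$
 & general $\alpha,\alpha'$\\
\cite[Theorems 1 and 4]{EGI21} & H\"older's inequality for Orlicz norms, in $x$ and then in $y$
 & general $\alpha,\alpha'$\\
\cite[Eqs.~(13) and (20)]{LFG26} & data processing (with a sharper conclusion)
 & $\alpha'=\alpha$ and $\alpha'=1$\\
This note & AM--GM for four numbers, once
 & general $\alpha,\alpha'$\\
\bottomrule
\end{tabular}
\end{table*}

\end{document}
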